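# The Geometry of Measure Based Regularization at Infinite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting the gradient regularizer by the data density $p$ amounts to replacing the euclidean metric by $|dx|^2/p$. We ask which geometry is obtained when the same weight is put into the regularizer of a smooth kernel, such as the Gaussian. We compare geometries through the exponential cost of giving two points different labels. The answer is again $|dx|^2/p$, for all densities, exactly when the spectrum of the kernel decays subexponentially. For the Gaussian kernel in the plane, it is the largest conformal metric of non-positive curvature below $|dx|^2/p$. In every dimension the Gaussian regularizer fills the holes of the data: it separates two moons, but not a disc from a ring around it. For Parzen densities it keeps at most half of the usual exponent, and exactly half when the data lie in a hyperplane.

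## 1 Introduction

A semi-supervised algorithm has to specify how the distribution of the inputs affects its preference among decision functions. The usual guide is the cluster assumption, which for a regularizer can be put as follows.

> *Giving different labels to two points should be cheap when every path between them crosses a region of low density.*

Bousquet, Chapelle and Hein [6] proposed to implement it either by weighting a regularizer with the density $p$, or by passing to the metric $|dx|^2/p$. They showed that the two methods agree for $\int|\nabla f|^2$, and remarked that they no longer agree for higher derivatives. Higher derivatives are needed, however, because in dimension $d\ge2$ the gradient does not control point values (see also [16]). Their last proposal was therefore a regularizer of the form

$$\Omega_p(f)=\sum_{k\ge1}c_k\int_{\mathbb R^d}|\nabla^kf|^2\,p\,dx,\qquad \nabla^{2j}=\Delta^j,\quad \nabla^{2j+1}=\nabla\Delta^j, \tag{1}$$

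with the coefficients $c_k=\sigma^{2k}/(2^kk!)$ of the Gaussian kernel. This raises a question.

> *If the weighted Gaussian regularizer does not correspond to the metric $|dx|^2/p$, to which geometry does it correspond?*

To our knowledge this has not been studied. The gradient regularizer is well understood on clustered densities, both in metastability theory [7, 3] and in spectral clustering [12]: the cost of separating two clusters is governed by the density at the best pass between them. Later remedies for its degeneracy take powers of the weighted Laplacian [19, 9], which leaves the eigenfunctions unchanged, or add an unweighted kernel norm [8]. These analyses do not cover (1), where the weight stands outside infinitely many derivatives.

In section 2 we determine exactly the coefficients for which (1) still sees the metric $|dx|^2/p$. The Gaussian coefficients are not among them. In section 3 we show that for these the ability to separate two clusters is a topological property of the data. Section 4 contains the main result, which identifies the geometry in the plane. Finally, in section 5 we obtain sharp exponents for Parzen densities in any dimension and discuss two toy problems.

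## 2 Density based regularization of infinite order

Throughout, $d\ge2$, decision functions $f$ are real and smooth on $\mathbb R^d$, and weights $p$ have a positive lower bound on each compact set. We assume that $c_k\ge0$, $c_1>0$, and $c_{k_0}>0$ for some $k_0>d/2$. The symbol $\nabla^k$ always has the meaning given in (1), as in [6]. The *cost of separating* two points $a\ne b$ is

$$\Gamma_p(a,b)=\inf\{\Omega_p(f):f(a)-f(b)=1\}. \tag{2}$$

We study this cost for fixed coefficients as the contrast between high and low density grows. Let $V\ge0$ be such that $\log(1+V)$ is uniformly continuous and $V(x)\ge c|x|-C$ for some $c>0$. We call a family of weights $p_\beta$, $\beta\to\infty$, *admissible with potential $V$* if

$$p_\beta\le e^{-\beta V+o(\beta)}\ \text{ uniformly on }\mathbb R^d,\qquad p_\beta\ge e^{-\beta V-o(\beta)}\ \text{ locally uniformly}. \tag{3}$$

We then write $\Omega_\beta$ and $\Gamma_\beta$. One example is $p_\beta=(p/\max p)^\beta$ for a Gaussian mixture $p$. Another is a Parzen window of width $\beta^{-1/2}$ (section 5). We will often use that, for fixed $\epsilon>0$ and $N$,

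$$\sup_{\beta\ge1}\int(1+|x|)^Ne^{-\epsilon\beta V}dx<\infty. \tag{4}$$

In particular $\int p_\beta\le e^{o(\beta)}$, and a linear function shows that $\Gamma_\beta\le e^{o(\beta)}$.

For a continuous function $W$ tending to infinity, the height of the pass between $a$ and $b$ is

$$M_W(a,b)=\inf_\gamma\max_{x\in\gamma}W(x), \tag{5}$$

where $\gamma$ runs over the paths from $a$ to $b$. The geodesic distance of the metric $e^{\beta W}|dx|^2$ satisfies

$$d_{\beta W}(a,b)^{-2}=e^{-\beta M_W(a,b)+o(\beta)}. \tag{6}$$

Indeed, a nearly optimal polygonal path gives one inequality. For the other, any path first reaches the level $M=M_W(a,b)$ within the compact set $\{W\le M\}$, and so has a piece of length bounded below in $\{W>M-\epsilon\}$. Thus the regularizer sees the metric $|dx|^2/p_\beta$ when $\Gamma_\beta$ has the exponent $M_V$.

Whether it does depends on the numbers

$$\rho_k=(k!^2c_k)^{1/2k}.$$

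For $p=1$, the form $\|f\|_{L_2}^2+\Omega_p(f)$ is the squared norm of the kernel with Fourier transform $1/A(|\xi|)$, where $A(r)=1+\sum c_kr^{2k}$. The exponential type of $A$ is $2\limsup\rho_k$. Hence $\rho_k\to0$ means that the spectrum decays subexponentially. This covers all regularizers of finite order. For the Gaussian, $\rho_k\to\infty$.

We need two elementary constructions.

**Lemma 2.1** *Let $W$ be continuous on $\mathbb R^n$, $n\ge1$, and tend to infinity. Let $a\neq b$ and $m<M_W(a,b)$. There is $\varphi\in C_c^\infty$, constant near $a$ and near $b$, such that $\varphi(a)-\varphi(b)=1$ and $W>m$ on $T=\operatorname{supp}\nabla\varphi$.*

**Proof:** If $W(a)>m$ or $W(b)>m$, take a narrow bump of the appropriate sign at that point. Otherwise let $m<m'<M_W(a,b)$ and let $O$ be the component of $a$ in $\{W<m'\}$. It does not contain $b$, and $O\cap\{W\le m\}$ is compact. Take $\varphi\in C_c^\infty(O)$ equal to 1 near this compact set. □

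**Lemma 2.2** *There are locally integrable radial functions $E_j$, smooth off the origin, with $\Delta E_0=\delta_0$ and $\Delta E_j=E_{j-1}$, and an integer $j_0$, such that for every $D>0$*

$$|E_j(x)|+|\nabla E_j(x)|\le C_D\frac{(2D)^{2j}}{(2j)!}\qquad(|x|\le D,\ j\ge j_0). \tag{7}$$

**Proof:** Let $E_0$ be the usual fundamental solution, and solve $E_j'(r)=r^{1-d}\int_0^ru^{d-1}E_{j-1}(u)\,du$. Each step lowers the order of the singularity by two, up to a logarithm, so some $E_{j_1}$ is bounded near 0. For $j>j_1$ normalize by $E_j(0)=0$. With $C=\sup_{r\le D}|E_{j_1}|$, induction gives

$$|E'_{j_1+i}(r)|\le C\frac{r^{2i-1}}{(2i-1)!},\qquad |E_{j_1+i}(r)|\le C\frac{r^{2i}}{(2i)!}$$

for $r\le D$ and $i\ge1$. This implies (7) with $j_0=j_1+1$. □

**Theorem 2.3** *The relation $\Gamma_\beta(a,b)=e^{-\beta M_V(a,b)+o(\beta)}$ holds for all admissible families and all $a\ne b$ if and only if $\rho_k\to0$.*

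**Proof:** *Lower bound.* The Poincaré inequality, interior regularity for $\Delta^j$ and the Sobolev embedding give, for any ball $B$,

$$\operatorname{osc}_Bf\le C_B\big(\|\nabla f\|_{L_2(2B)}+\|\nabla^{k_0}f\|_{L_2(2B)}\big). \tag{8}$$

For $m>M_V(a,b)$, cover a path from $a$ to $b$ by finitely many balls whose doubles lie in $\{V<m\}$. This gives $|f(a)-f(b)|^2\le e^{\beta m+o(\beta)}\Omega_\beta(f)$.

*Upper bound when $\rho_k\to0$.* Let $m<M_V(a,b)$, and take $\varphi$ and $T$ from Lemma 2.1. Choose $\eta>0$ such that $V>m$ within distance $\eta$ of $T$. Let $f=\varphi*\gamma_\tau$, where $\gamma_\tau$ is the Gaussian density of covariance $\tau I$. Then $f$ is entire and

$$|\nabla f(x+iy)|^2\le C\tau^{-d}\exp\frac{|y|^2-\operatorname{dist}(x,T)^2}{\tau}. \tag{9}$$

Cauchy's inequalities on the polydisc $\Pi$ of radius $r$ around $x$ give $|\nabla^kf(x)|\le d^kk!\,r^{1-k}\sup_\Pi|\nabla f|$. Since $\sum(d\rho_k/r)^{2k}<\infty$ for every $r$, we obtain

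$$\sum_kc_k|\nabla^kf(x)|^2\le C_r\sup_\Pi|\nabla f|^2 .$$

Take $\tau=1/(L\beta)$, where $L>0$ and $L\eta^2/4\ge m$. Given $\epsilon>0$, take $r$ with $r\sqrt d\le\eta/2$ and $Ldr^2\le\epsilon$. By (9), the sum is at most $C\beta^de^{\epsilon\beta}$ everywhere, and at most $C\beta^de^{(\epsilon-m)\beta}$ at distance $\ge\eta$ from $T$. Hence $\Omega_\beta(f)\le e^{(\epsilon-m)\beta+o(\beta)}$, while $f(a)-f(b)\to1$.

*Necessity.* Suppose that $\rho_k\ge\rho>0$ for infinitely many $k$. Fix $0<r<\rho/(4e^4)$ and let $B=B(0,r)$. Choose a radial potential $V$ with $\max_BV=1$ which vanishes on $|x|\le r/2$ and near $\partial B$. Let $p_\beta=e^{-\beta V}$, $a=0$ and $|b|=r$, so that $M_V(a,b)=1$.

Take a large $k$ with $\rho_k\ge\rho$ and put $\beta=8k$. Suppose that $\Omega_\beta(f)\le1$ and $f(0)=0$. The constants below do not depend on $k$ or $f$. By (8), $f$ is bounded on $|x|\le r/4$ and has bounded oscillation on $\partial B$. Its rotational average $\bar f$ satisfies $\Omega_\beta(\bar f)\le1$.

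Put $n=\lfloor k/2\rfloor-1$. There is a constant $\lambda$ such that

$$\|\Delta^{n+1}\bar f-\lambda\|_{L_2(B)}\le Ck!\,\rho^{-k}e^{4k}.$$

For even $k$ we take $\lambda=0$, and for odd $k$ we use the Poincaré inequality. By (7) with $D=2r$, the function $u=E_n*(1_B(\Delta^{n+1}\bar f-\lambda))$ satisfies $|u|\le Ck^3(4e^4r/\rho)^k\le C$ on $B$.

The difference $q=\bar f-u$ is radial and solves $\Delta^{n+1}q=\lambda$ in $B$. It is therefore a polynomial in $|x|$ of degree at most $k$. It is bounded on $[0,r/4]$, so Chebyshev's growth bound gives $|q|\le C14^k$ on $[0,r]$. Thus $|f(b)|^2\le C196^k\le Ce^{2\beta/3}$. Along this sequence $\Gamma_\beta(a,b)\ge C^{-1}e^{-2\beta/3}$, and the relation fails. □

## 3 Filling the holes of the data

From now on we assume that all $c_k$ are positive and that $\rho_k\to\infty$. This includes the Gaussian kernel of any width. For every $R>0$ and every bounded set $U$ we then have

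$$\|\nabla^kf\|_{L_2(U)}\le C_R\frac{k!}{R^k}\Big(\frac{\Omega_p(f)}{\inf_Up}\Big)^{1/2}\qquad(k\ge1). \tag{10}$$

Functions with such bounds are polyharmonic of infinite order in the sense of Aronszajn [2], who showed that they satisfy a Green formula. We use the following version of it.

Let $\varphi\in C_c^\infty$ equal 1 near $x_0$. On a neighborhood of its support, let $E_j$ be any locally integrable functions, smooth off $x_0$, with $\Delta E_0=\delta_{x_0}$ and $\Delta E_j=E_{j-1}$. Put $Q_j=2\nabla\varphi\cdot\nabla E_j+E_j\Delta\varphi$. Test the identity $\Delta(\varphi E_j)=\varphi\Delta E_j+Q_j$ against $\nabla^{k+2j}f$ and sum over $j\le n$. The sum telescopes to

$$\nabla^kf(x_0)=-\sum_{j=0}^n\int Q_j\,\nabla^{k+2j}f+\int\varphi E_n\,\nabla^{k+2n+2}f. \tag{11}$$

To keep track of all derivatives at once we define

$$N_sf(x)=\sup_{k\ge1}\frac{s^k}{k!}|\nabla^kf(x)|.$$

By the binomial theorem, for $k\ge1$ and $R\ge2(s+2D)$,

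$$\sum_{j\ge0}\frac{s^k}{k!}\frac{(2D)^{2j}}{(2j)!}\frac{(k+2j)!}{R^{k+2j}}\le\sum_{j\ge0}\Big(\frac{s+2D}{R}\Big)^{k+2j}\le1. \tag{12}$$

For a compact set $K$, its *filling* $\hat K$ is the union of $K$ and the bounded components of its complement.

**Proposition 3.1** *Let $U$ be a bounded open neighborhood of a compact set $K$. There is an open neighborhood $U'$ of $\hat K$ such that, for every $s>0$,*

$$\sup_{U'}(N_sf)^2\le C\,\frac{\Omega_p(f)}{\inf_Up},$$

*where $C$ depends neither on $f$ nor on $p$.*

**Proof:** Let $U'$ be the $\eta$-neighborhood of $\hat K$. Let $\varphi$ equal 1 on the $2\eta$-neighborhood and vanish outside the $3\eta$-neighborhood. Since $\partial\hat K\subset K$, the set $T=\operatorname{supp}\nabla\varphi$ lies in $U$ for small $\eta$. Let $D$ be the diameter of $\operatorname{supp}\varphi$ and $R=2(s+2D)$. We may assume $\Omega_p(f)<\infty$.

For $x_0\in U'$, apply (11) with the functions of Lemma 2.2 centered at $x_0$. By (7), and by (10) on $\operatorname{supp}\varphi$, the last term is at most

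$$C(f,p,k)\,\frac{(k+2n+2)!}{(2n)!}\Big(\frac{2D}R\Big)^{2n},$$

which tends to 0. The functions $Q_j$ are supported in $T$, at distance at least $\eta$ from $x_0$. So $|Q_j|\le C(2D)^{2j}/(2j)!$ for all $j\ge0$. Now (10) on $U$ and (12) give the result. □

The density inside the holes of $K$ has disappeared from the estimate. Applying the proposition to single points and using finite covers, we also get, for each $s$,

$$N_sf(x)^2\le e^{\beta V(x)+o(\beta)}\,\Omega_\beta(f), \tag{13}$$

uniformly in $f$ and locally uniformly in $x$.

The next result shows that enclosure is the only obstruction to separating clusters.

**Theorem 3.2** *Let $p_\beta$ be admissible, let $S=\{V=0\}$, and let $a\ne b$ be points of $S$.*

1. *If $a$ and $b$ lie in the same component of $\hat S$, then $\Gamma_\beta(a,b)=e^{o(\beta)}$. Moreover, for each bounded open $U\supset S$ there is $c>0$ such that $\Gamma_p(a,b)\ge c\inf_Up$ for all weights $p$.*
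2. *Otherwise there is $\kappa>0$ such that $\Gamma_\beta(a,b)\le e^{-\kappa\beta}$ for large $\beta$.*

**Proof:** In the first case, apply Proposition 3.1 to $S$ and integrate $\nabla f$ along a polygonal path from $a$ to $b$ in $U'$. This gives $\Gamma_p\ge c\inf_Up$. Taking $U=\{V<\epsilon\}$ for arbitrary $\epsilon>0$ gives $\Gamma_\beta=e^{o(\beta)}$.

In the second case, $\hat S$ splits into two disjoint compact sets containing $a$ and $b$ respectively. Take $\varphi\in C_c^\infty$ equal to 1 near the first and to 0 near the second, and let $T=\operatorname{supp}\nabla\varphi$. Let $K$ be the filling of the closed $\eta$-neighborhood of $S$. These sets decrease to $\hat S$ as $\eta\to0$, since any point outside $\hat S$ is joined to infinity by a path at positive distance from $S$. So we can fix $\eta$ with $K\cap T=\emptyset$.

We claim that there are harmonic polynomials $q_n$ of degree at most $n$, and $\theta<1$, with $\sup_K|\varphi-q_n|\le C\theta^n$. This is a Bernstein–Walsh theorem for harmonic functions [4], and we recall the argument.

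By duality, the error of best approximation equals $\int\varphi\,d\mu$ for a signed measure $\mu$ on $K$, of total variation at most 1, which annihilates the harmonic polynomials of degree at most $n$. The potential $v=E_0*\mu$ is harmonic off $K$ and locally bounded there, uniformly in $n$. Taylor expansion of $x\mapsto E_0(y-x)$ shows that $|v|\le C2^{-n}$ on a fixed distant ball $B$. As $\mathbb R^d\setminus K$ is connected, it has a relatively compact subdomain $O$ containing $B$ and $T$. The propagation of smallness inequality [15] provides $\alpha\in(0,1]$, depending only on $B,T,O$, such that

$$\sup_T|v|\le C(\sup_B|v|)^\alpha(\sup_O|v|)^{1-\alpha}$$

for functions harmonic in $O$. Hence $\int\varphi\,d\mu=\int v\,\Delta\varphi=O(2^{-\alpha n})$, which proves the claim.

Within distance $\eta/2$ of $S$, interior estimates give $|\nabla q_n|\le C\theta^n$. Chebyshev's bound along lines through $a$ then gives $|\nabla q_n(x)|\le C(L+L|x|)^n$ everywhere, for some $L\ge2$. At distance at least $\eta/2$ from $S$ we have $V(x)\ge\nu\log(L+L|x|)$ for some $\nu>0$. With $n=\lfloor\nu\beta/4\rfloor$, it follows that $|\nabla q_n|^2\le Ce^{\beta V/2}$ there. Since $q_n$ is harmonic, only the first term of (1) remains:

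$$\Omega_\beta(q_n)=c_1\int|\nabla q_n|^2p_\beta\le e^{o(\beta)}\Big(\theta^{2n}+\int_{\operatorname{dist}(x,S)\ge\eta/2}e^{-\beta V/2}\Big).$$

This is exponentially small, and $q_n(a)-q_n(b)\to1$. □

*The Gaussian regularizer thus implements the cluster assumption for the filled support of the data.*

## 4 Link with non-positive curvature

In the plane, which we identify with $\mathbb C$, the exponent can be found exactly. The metric $e^{\beta W}|dx|^2$ has Gauss curvature $-\frac\beta2e^{-\beta W}\Delta W$. Its curvature is thus non-positive, in the sense of measures, exactly when $W$ is subharmonic. Let

$$V^*=\sup\{W:\ W\text{ subharmonic on }\mathbb C,\ W\le V\}.$$

Since $V$ is continuous, $V^*$ is itself subharmonic. So $e^{\beta V^*}|dx|^2$ is the largest conformal metric of non-positive curvature below $e^{\beta V}|dx|^2$.

Convex functions are subharmonic, so $V^*\ge\max(0,c|x|-C)$. The function $V^*$ is also continuous. Indeed, Poisson modification shows that it is harmonic on the open set $\{V^*<V\}$. It therefore agrees with the continuous function $V$ on the support of its Riesz measure, and the continuity principle [17, Theorem 3.1.3] applies.

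**Theorem 4.1** *Let $d=2$. For every admissible family and all $a\ne b$,*

$$\Gamma_\beta(a,b)=e^{-\beta M_{V^*}(a,b)+o(\beta)}=d_{\beta V^*}(a,b)^{-2}\,e^{o(\beta)}.$$

Subharmonic envelopes are known to govern weighted spaces of holomorphic functions, see for instance [5]. There the reason is that $\log|F|$ is subharmonic. In our case $f$ satisfies no equation, and $\log|\nabla f|$ need not be subharmonic. The next lemma supplies a substitute. Its kernels combine Vekua's type of integral representation [18] with the exponential factor used in Carleman's formulas [1].

**Lemma 4.2** *Let $H$ be holomorphic on a neighborhood $O$ of $z_0$, with $H'(z_0)\ne0$. There are a neighborhood $B$ of $z_0$ and a compact set $T\subset O\setminus\{z_0\}$ with the following property. For every $s>0$ there are $R$ and $C$ such that*

$$\sup_B\,(N_sf)^2e^{-\beta\operatorname{Re}H}\le C\sup_T\,(N_Rf)^2e^{-\beta\operatorname{Re}H} \tag{14}$$

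*for all $\beta\ge0$ and all $f$ for which $N_Rf$ is locally bounded.*

**Proof:** We may assume $H(z_0)=0$. For small $r$, $H$ maps a neighborhood $O'$ of $z_0$ conformally onto the disc of radius $4r$, and is conformal near $\overline{O'}\subset O$. Let $D$ be the diameter of $O'$. Within $O'$ put

$$B=\{|H|<r\},\qquad T=\{2r\le|H|\le3r\},\qquad z_*=H^{-1}(3r).$$

Let $\varphi$ equal 1 on $\{|H|\le2r\}$ and be supported in $\{|H|\le3r\}$. For $\zeta\in B$ define

$$I_j(z)=\int_{z_*}^z\frac{(z-t)^j}{t-\zeta}\,e^{\beta(H(\zeta)-H(t))/2}\,dt,\qquad E_j(z)=\frac{\operatorname{Re}\big[(\bar z-\bar\zeta)^jI_j(z)\big]}{2\pi\,4^jj!^2}, \tag{15}$$

where the integral is taken along a path in $O'\setminus\{\zeta\}$. A turn around $\zeta$ changes the bracket by $2\pi i|z-\zeta|^{2j}$, so $E_j$ is single valued. Since $I_j'=jI_{j-1}$ for $j\ge1$ and $\Delta=4\partial\bar\partial$, we have $\Delta E_j=E_{j-1}$ and $\Delta E_0=0$ off $\zeta$.

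To examine the singularity, write the integrand as $(z-\zeta)^j/(t-\zeta)+h_j(z,t)$ with $h_j$ holomorphic. Then

$$2\pi\,4^jj!^2E_j(z)=|z-\zeta|^{2j}\log\frac{|z-\zeta|}{|z_*-\zeta|}+\operatorname{Re}\Big[(\bar z-\bar\zeta)^j\int_{z_*}^zh_j(z,t)\,dt\Big].$$

Hence $\Delta E_0=\delta_\zeta$ and $\Delta E_j=E_{j-1}$ as distributions, and (11) applies at $\zeta$. The maximum principle in $t$ gives $|h_j|\le C_\beta D^j$ on $O'\times O'$. Since $4^jj!^2\ge(2j)!$, we get $|E_n|\le C_\beta D^{2n}/(2n)!$ for $n\ge1$. With $R=2(s+2D)$, the last term of (11) therefore tends to 0 for each fixed $\beta$.

It remains to bound $Q_j$ uniformly in $\beta$. For $z\in T$, choose the path whose image under $H$ follows the real axis from $3r$ to $|H(z)|$, and then the shorter circular arc to $H(z)$. This path stays in $T$ and has bounded length. Along it $\operatorname{Re}H(t)\ge\operatorname{Re}H(z)$. Consequently

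$$|I_j(z)|\le CD^je^{\beta\operatorname{Re}(H(\zeta)-H(z))/2}.$$

The derivative $I_0'$ obeys the same bound as $I_0$, and $I'_j=jI_{j-1}$ for $j\geq1$. Differentiating (15) gives

$$|Q_j(z)|\le C\frac{(2D)^{2j}}{(2j)!}\,e^{\beta\operatorname{Re}(H(\zeta)-H(z))/2},$$

with $C$ independent of $j$, $\zeta$ and $\beta$. We insert this in (11), bound $|\nabla^{k+2j}f|$ by $(k+2j)!\,R^{-k-2j}N_Rf$, and sum using (12). This proves (14). □

**Proof of Theorem 4.1:** *Lower bound.* For a bounded set $X$ and a point $z$ put

$$\Psi(X)=\sup_{s>0}\,\limsup_{\beta\to\infty}\frac1\beta\log\sup\{N_sf(x)^2:\ x\in X,\ \Omega_\beta(f)\le1\},\qquad \psi(z)=\inf_{r>0}\Psi(B(z,r)).$$

The function $\psi$ is upper semicontinuous, and finite covers show that $\Psi(X)\le\max_X\psi$ for compact $X$. Linear functions give $\psi\ge0$, and (13) gives $\psi\le V$. We will show that $\psi$ is subharmonic.

By Proposition 3.1, Lemma 4.2 applies to every $f$ with $\Omega_\beta(f)\le1$. Covering $T$ by finitely many small discs, we deduce from (14) that

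$$\psi(z_0)-\operatorname{Re}H(z_0)\le\max_T(\psi-\operatorname{Re}H).$$

Since $O$ can be taken arbitrarily small, we obtain the following property.

$(*)$ *If $u$ is harmonic near $z_0$ and $\nabla u(z_0)\ne0$, then $\psi-u$ has no strict local maximum at $z_0$.*

As in the theory of viscosity solutions [14], the restriction on the gradient turns out to be harmless. Suppose that $\psi$ is not subharmonic. Then there are a closed disc and a harmonic polynomial $u$ such that $\psi\le u$ on the boundary of the disc but not inside. For small $\epsilon>0$, the function $\psi-u+\epsilon|z|^2$ attains its maximum at an interior point. Moving that point to the origin, we find a polynomial $H$ with $H(0)=0$ and

$$\psi(z)-\psi(0)\le\operatorname{Re}H(z)-\epsilon|z|^2\quad\text{near }0.$$

By $(*)$, $H'(0)=0$. After a rotation, $H(z)=-\alpha z^2+O(z^3)$ with $\alpha\ge0$. Writing $z=x+iy$, put

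$$q(z)=-\alpha(x^2-y^2)-\tfrac\epsilon2|z|^2 .$$

On a small closed disc around 0, the function $\psi-q$ has a strict maximum at 0. So for small $\eta>0$, the function $\psi-q+\eta|x|$ attains its maximum at an interior point $z_1=x_1+iy_1$. Suppose $x_1\ge0$, the other case being symmetric. Then $\psi-q+\eta x$ also has a local maximum at $z_1$. The function

$$u_1=q-\eta x+\tfrac\epsilon2|z-z_1|^2$$

is harmonic, and $\psi-u_1$ has a strict local maximum at $z_1$. But $\partial_xu_1(z_1)=-(2\alpha+\epsilon)x_1-\eta<0$, which contradicts $(*)$.

Thus $\psi$ is subharmonic, and $\psi\le V^*$. For $m>M_{V^*}(a,b)$, take a polygonal path $\gamma$ from $a$ to $b$ in $\{V^*<m\}$. Then $\Psi(\gamma)<m$. Since $|\nabla f|\le N_1f$, we get $|f(a)-f(b)|^2\le Ce^{\beta m}\Omega_\beta(f)$ for large $\beta$.

*Upper bound.* We use Hörmander's theorem [13, Theorem 4.4.2]. It states that for subharmonic $\phi$ on $\mathbb C$, the equation $\bar\partial u=g$ has a solution with

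$$\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}$$

whenever the right side is finite.

Let $m<M_{V^*}(a,b)$, and take $\varphi$ and $T$ from Lemma 2.1 applied to $V^*$. Fix $\epsilon>0$ and put $\theta=1/(1+2\epsilon)$. We apply the theorem with

$$g=\bar\partial\varphi,\qquad\phi=\theta\beta V^*+2\log|z-a|+2\log|z-b|.$$

The right side is at most $Ce^{-\theta\beta m}$. The function $F=\varphi-u$ is entire, so $u$ is continuous, and the singularities of $\phi$ force $u(a)=u(b)=0$. Hence $f=\operatorname{Re}F$ is harmonic and $f(a)-f(b)=1$.

Choose $\eta\in(0,1)$ such that $V>m$ within distance $\eta$ of $T$, and such that $V(z')\le(1+\epsilon)V(z)+\epsilon$ whenever $|z-z'|\le\eta$. Cauchy's estimate for $F-\varphi(z)$ on $B(z,\eta)$ gives

$$|F'(z)|^2\le C\int_{B(z,\eta)}|u|^2+C\,1_{\operatorname{dist}(z,T)<\eta}.$$

Since $V^*\le V$,

$$\int_{B(z,\eta)}|u|^2\le C(1+|z|)^8e^{\theta\beta((1+\epsilon)V(z)+\epsilon-m)}.$$

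As $\theta(1+\epsilon)<1$, (3) and (4) yield

$$\Omega_\beta(f)=c_1\int|F'|^2p_\beta\le e^{o(\beta)}\big(e^{-\theta\beta(m-\epsilon)}+e^{-\beta m}\big).$$

We let $\epsilon\to0$ and $m\to M_{V^*}(a,b)$. The second equality of the theorem is (6). □

*So in the plane, changing the measure in the Gaussian regularizer corresponds to changing the geometry and then shrinking the metric until it has no positive curvature left.* The exponent does not depend on the width of the Gaussian, nor on the choice of coefficients with $\rho_k\to\infty$.

It agrees with $M_V$ for all pairs of points exactly when $V$ is subharmonic, that is, when the metric of [6] is already non-positively curved. Indeed, if $V^*(a)<V(a)$, the two exponents differ for $b$ close to $a$.

## 5 Parzen windows and toy problems

The implementation in [6] obtains the density from a Gaussian Parzen window. Let $P$ be any probability measure with compact support $S\subset\mathbb R^d$, and let $p_\beta=P*\gamma_{1/\beta}$. For each $r>0$, the mass $P(B(x,r))$ is bounded below on $S$. It follows that this family is admissible, with $V=\frac12\operatorname{dist}(\cdot,S)^2$.

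For distinct $a,b\in S$ let $\ell$ be their single linkage distance. This is the infimum of the numbers $l$ such that $a$ and $b$ are joined by a finite chain in $S$ with steps at most $l$. Such a chain gives a path within distance $l/2$ of $S$. Conversely, a path within distance $r$ of $S$ gives chains with steps at most $2r+\epsilon$. Hence $M_V(a,b)=\ell^2/8$, and this is the exponent for the regularizers of Theorem 2.3.

**Theorem 5.1** *For Parzen weights in any dimension $d\ge2$, and positive coefficients with $\rho_k\to\infty$,*

$$\Gamma_\beta(a,b)\ge e^{-\beta\ell^2/16+o(\beta)}.$$

*Equality holds if $S$ is contained in a hyperplane.*

**Proof:** We use the classical fact that making coordinates imaginary turns the Laplace equation into the wave equation [11]. For a smooth solution of $\partial_t^2v=\Delta_\xi v$ on $\mathbb R^n\times\mathbb R$, the solution formulas [10, §2.4.1] give

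$$|v(0,t)|\le C_n(1+|t|)^n\max_{|\alpha|\le n}\ \sup_{|\xi|\le|t|}\big(|\partial_\xi^\alpha v(\xi,0)|+|\partial_\xi^\alpha\partial_tv(\xi,0)|\big). \tag{16}$$

*Lower bound.* Let $\Omega_\beta(f)\le1$. All the estimates below are uniform in $f$. Consider one step of a chain, and choose coordinates so that its endpoints are $\pm\frac l2e_1$. For $w\in\mathbb R$ put

$$u(x,w)=\sum_{j\ge0}\frac{(-1)^jw^{2j}}{(2j)!}\,\Delta^j\partial_1f(x).$$

We have $|\Delta^j\partial_1f|\le(2j+1)!\,R^{-2j-1}N_Rf$ for every $R$. So the series converges locally uniformly, and the Laplacians of its partial sums tend locally uniformly to 0. Hence $u$ is harmonic on $\mathbb R^{d+1}$, and extends to an entire function on $\mathbb C^{d+1}$.

By (13), $|u(x,w)|^2\le e^{\beta V(x)+o(\beta)}$ locally uniformly on $\mathbb R^{d+1}$. Interior estimates on small balls give the same bound for each derivative of $u$. Moreover

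$$V(x_1,x')\le\tfrac12\big((|x_1|-l/2)^2+|x'|^2\big).$$

We apply (16) to $v(\xi,y)=u(x_1+iy,\xi)$, where $\xi=(x',w)$. The entire function $g(z)=u(z,0)$, which equals $\partial_1f$ on the axis, then satisfies locally uniformly

$$|g(x_1+iy)|^2\le\exp\Big(\tfrac\beta2\big((|x_1|-l/2)^2+y^2\big)+o(\beta)\Big).$$

For $\epsilon>0$ let $\Phi(z)=g(z)^2e^{\beta(1+\epsilon)z^2/2}$. Then

$$\frac1\beta\log|\Phi(x_1+iy)|\le\frac{l^2}{16}+\Big(|x_1|-\frac l4\Big)^2+\frac\epsilon2(x_1^2-y^2)+o(1).$$

On the boundary of the rectangle $|x_1|\le l/4$, $|y|\le l/\sqrt\epsilon$, the right side is at most $l^2/16+\epsilon l^2/32+o(1)$. We apply the maximum principle and let $\epsilon\to0$. This gives $|g(x_1)|^2\le e^{\beta l^2/16+o(\beta)}$ for $|x_1|\le l/4$. On the rest of the segment $V\le l^2/32$, so the same bound follows from (13). Integrating along chains with steps at most $\ell+\epsilon$, for arbitrary $\epsilon>0$, proves the lower bound.

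*Upper bound.* Let $S\subset\mathbb R^n\times\{0\}$ with $n=d-1$, and write points as $(x,w)$. We may assume $\ell>0$. Fix $0<l<\ell$ and $0<\theta<1$. Lemma 2.1 in $\mathbb R^n$ gives $\varphi$ with $\operatorname{dist}(T,S)>l/2$. Put $\tau=2/(\theta\beta)$ and

$$f(x,w)=(2\pi)^{-n}\int\hat\varphi(\xi)\,e^{ix\cdot\xi-\tau|\xi|^2/2}\cosh(w|\xi|)\,d\xi .$$

This function is entire, harmonic and even in $w$, and $f(\cdot,0)=\varphi*\gamma_\tau$. In particular $f(a)-f(b)\to1$.

Each component of $\nabla f(x+iy,w)$ solves the wave equation in $y$, with time $w$. Its Cauchy data are zero or derivatives of positive order of $\varphi*\gamma_\tau$. These data and their derivatives obey (9), up to polynomial factors in $\beta$, $|x|$ and $|y|$. Hence (16) gives

$$|\nabla f(x,w)|^2\le C\big(\beta(1+|x|+|w|)\big)^C\exp\Big(\frac{\theta\beta}2\big(w^2-\operatorname{dist}(x,T)^2\big)\Big).$$

Since $\operatorname{dist}(x,S)^2+\operatorname{dist}(x,T)^2\ge l^2/8$, the exponent is at most $\theta\beta(V(x,w)-l^2/16)$. By (3) and (4),

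$$\Omega_\beta(f)=c_1\int|\nabla f|^2p_\beta\le e^{-\theta\beta l^2/16+o(\beta)}.$$

We let $\theta\to1$ and $l\to\ell$. □

Let us see what these results mean for classification with the Gaussian regularizer and two labeled points. Let $f_\beta$ satisfy $f_\beta(a)=1$ and $f_\beta(b)=-1$, and minimize $\Omega_\beta$ under these constraints up to a factor 2.

**Two moons.** Here $S=\hat S$ has two components, one containing $a$ and the other $b$. By Theorem 3.2, $\Omega_\beta(f_\beta)\le8e^{-\kappa\beta}$. Proposition 3.1 with $U=\{V<\kappa/2\}$ shows that $\nabla f_\beta\to0$ uniformly on a neighborhood of $S$. So $f_\beta$ converges uniformly to the correct label on each moon, for every width $\sigma$.

**A disc in a ring.** Let $P$ be uniform on $\{|x|\le1\}\cup\{2\le|x|\le5\}\subset\mathbb R^2$, with $a=0$ and $b$ in the ring. On the ring, $p_\beta$ is bounded below uniformly in $\beta\ge1$. Suppose that $t=\sigma^2/2\ge1$. Comparison with a linear function gives $\Omega_\beta(f_\beta)\le2t$, so

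$$\int|\nabla f_\beta|^2p_\beta\le2,\qquad\sum_{k\ge2}\frac1{k!}\int|\nabla^kf_\beta|^2p_\beta\le\frac2t.$$

We apply the proof of Proposition 3.1 with $k=2$ and $K=\{3\le|x|\le4\}$. It uses only derivatives of order at least 2, and gives $|\Delta f_\beta|\le C/\sqrt t$ on $|x|\le4$. The mean of $f_\beta$ over $K$ is therefore $f_\beta(0)+O(t^{-1/2})$, which exceeds $1/2$ for large $\sigma$. By the Poincaré inequality, the variance of $f_\beta$ on $K$ is bounded. Cantelli's inequality now shows that $f_\beta>0$ on a fixed fraction of $K$.

Thus for all large $\sigma$, a fixed fraction of the ring receives the label of the disc, however small the density between them.

If we append a zero coordinate to the same data and use the Parzen window in $\mathbb R^3$, the support has no hole. The argument given for the two moons then shows that the classification is correct for every $\sigma$ once $\beta$ is large. By Theorem 5.1 the cost is $e^{-\beta/16+o(\beta)}$.

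## 6 Conclusion

We have determined when the correspondence between a change of measure and a change of geometry survives at infinite order, at the level of separation exponents. It does so exactly for kernels with subexponential spectral decay. For the Gaussian kernel, the density acts through a maximum principle. Holes in the data are filled, and in the plane the metric is replaced by its largest non-positively curved minorant. The two moons problem cannot reveal the filling, since it has no hole.

Some questions remain open. In dimension $d\ge3$ we have characterized when two clusters are separated at exponentially small cost, but we have computed the positive exponent only for Parzen densities of data in a hyperplane. For kernels whose spectrum decays exactly exponentially, Theorem 2.3 shows that the usual exponent fails in general, but does not say what replaces it. Finally, our results take the distribution as known and the kernel width as fixed. It would be useful to extend them to growing samples and to widths that shrink with the Parzen window.
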